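# A Short Proof of the Exactness of the Policy-Tree Descendant Algorithm for Deterministic Consumption–Saving Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the exactness theorem of Liu and Iskhakov (2026) for the policy-tree descendant (PTD) algorithm. The theorem covers deterministic finite-horizon saving problems with HARA utility and continuous, nondecreasing, piecewise-affine transitions. It assumes a regular piecewise-affine terminal policy, and optimal consumption that exists and is locally bounded away from zero. It states that the optimal policy has finitely many affine segments, and that PTD, in exact arithmetic, finds their coefficients in closed form and each boundary to root-finding tolerance. We keep these assumptions and conclusions. Our proof rests on one inequality, obtained by holding saving fixed, which removes all properties of the value function from the backward induction. Under the same assumptions, we also replace the original geometric bound on the number of segments by a bound linear in the total number of transition branches.

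**Keywords:** dynamic programming, consumption floor, non-convex dynamic optimization, envelope theorem, policy-tree descendant algorithm

**JEL codes:** C61, C63, D15

## 1 Introduction

Means-tested transfers make the return to saving depend on how much is saved. Under a consumption floor, for example, small savings only displace the transfer, while large savings earn the market return. The household's objective then has several local maxima, and optimal consumption jumps where the best of them changes.

A standard approach to such problems inverts the Euler equation on a grid of savings (Carroll, 2006) and then discards the suboptimal solutions (Fella, 2014; Iskhakov et al., 2017). Some deterministic models can be solved without a grid. Helpman (1981) obtains a piecewise-linear consumption rule under a liquidity constraint (see also Roulleau-Pasdeloup, 2025), and Iskhakov et al. (2017, Theorem 1) solve a retirement model with logarithmic utility analytically. Toda (2026, Corollary 3.2) shows that hyperbolic absolute risk aversion (HARA) characterizes affine consumption under perfect foresight and free borrowing. Piecewise-affine feedback laws also arise in hybrid control with linear or quadratic costs (Bemporad et al., 2002).

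Liu and Iskhakov (2026), henceforth LI, treat deterministic HARA models with piecewise-affine transitions, under the regularity conditions recalled in Assumption 1. Their policy-tree descendant (PTD) algorithm derives affine candidates from next period's policy and keeps the best candidate at each wealth level. Their main result, Theorem 4, says that this procedure is exact. Its proof, the only one we know of, establishes four statements in a joint induction: the theorem itself, an envelope property, the completeness of the candidates, and single crossing. Closing the induction takes Berge's maximum theorem and a separate theorem on monotone saving.

This paper simplifies the argument in two ways. First, an agent whose wealth changes can leave saving unchanged and adjust consumption. The resulting inequality gives everything we need about the value function without induction, so the induction hypothesis concerns the policy alone. Second, we verify the algorithm only outside a finite set of wealth levels. This lets us ignore ties and boundary cases until the end, where one limit in the same inequality settles them all.

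The fixed-saving deviation is classical. It underlies the envelope theorems of Benveniste and Scheinkman (1979) and Milgrom and Segal (2002), and related arguments yield Euler equations without concavity in Dechert and Nishimura (1983) and Clausen and Strub (2020). LI use it for their stochastic solver (their Proposition 1), though not for exactness. The formula for the candidates, their ordering, and the single-crossing calculation are LI's, and we rederive them. Our contribution is the shorter route to the theorem, together with two complements: a linear bound on the number of segments, and the sign of a limit at infinite wealth that the algorithm requires.

Section 2 sets out the model. Section 3 describes the algorithm and states the results, and Section 4 concludes. Appendix A contains the proofs, which invoke no result of LI.

## 2 Consumption–Saving Model with Piecewise-Affine Transitions

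An agent with wealth $x>0$ at date $t<T$ consumes $c$, saves $a=x-c$, and starts the next period with wealth $f_t(a)$. Given the terminal value $v_T$, the value functions satisfy

$$
v_t(x)=\max_{0<c\le x}\{u(c)+W_t(x-c)\},\qquad W_t(a):=\beta\,v_{t+1}(f_t(a)). \tag{1}
$$

We work under the hypotheses of LI.

**Assumption 1.** $T$ is finite, $0<\beta<1$, and the following hold.

- (i) $u\in C^2(0,\infty)$ is strictly increasing and strictly concave, and $-u'(c)/u''(c)=\tau_0+\tau_1c>0$ for all $c>0$.
- (ii) Every $f_t:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing, and consists of finitely many maximal affine pieces, called *branches*.
- (iii) Optimal choices exist for all $t$ and $x>0$. As $x$ ranges over a compact subset of $(0,\infty)$, they remain in a compact subset of $(0,\infty)$.
- (iv) The terminal policy $c_T^*$ consists of finitely many nondecreasing affine pieces and has no upward jump. The function $v_T$ is continuous, and its one-sided derivatives are $v_T'(x\pm)=u'(c_T^*(x\pm))$.

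Ties are broken by the *save-more rule*: $c_t^*(x)$ is the smallest optimal consumption. At date $T$ this means that the policy takes its lower, right-hand value at a jump. At earlier dates, the existence of a smallest optimum is part of what we prove.

**Definition 1.** A *policy collection* $\mathbf c_t$ consists of points $0=x_0<x_1<\dots<x_n=\infty$ and affine functions $p_1,\dots,p_n$, with $p_k\ne p_{k+1}$, such that $c_t^*(x)=p_k(x)$ for all positive $x\in[x_{k-1},x_k)$. Each $p_k$, with its interval, is a *segment*. The points $x_1,\dots,x_{n-1}$ are the *breakpoints*, and $|\mathbf c_t|:=n$.

LI store maximal closed intervals and use the right-hand one at a shared endpoint, which describes the same object.

## 3 Policy-Tree Descendant Algorithm

### 3.1 Constructing and fusing the candidates

Fix $t<T$, write $f=f_t$ and $W=W_t$, and suppose that $\mathbf c_{t+1}$ is given and has nonnegative slopes. Call a branch *rising* if its slope is positive.

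**Definition 2.** There are two kinds of *candidates* at date $t$, each with a *band* of savings.

- If $\bar a$ is zero or a kink of $f$, the *corner* at $\bar a$ is the rule $p(x)=x-\bar a$ for $x>\bar a$. Its band is $\{\bar a\}$.
- Take a rising branch $f(a)=Ra+y$ and a *parent* segment $z\mapsto b_0+b_1z$ of $\mathbf c_{t+1}$. Their band $S$ is the open interval of savings $a$ interior to the branch for which $f(a)$ is interior to the parent's interval. Their *child* consists of the pairs $(x,c)$ with $c>0$ and $a=x-c\in S$ that solve the Euler equation

$$
u'(c)=m(a),\qquad m(a):=\beta f'(a)\,u'\big(c_{t+1}^*(f(a))\big). \tag{2}
$$

Empty children are dropped. To compute the others, integrate condition (i). Up to a positive factor, $u'(c)$ equals $e^{-c/\tau_0}$ if $\tau_1=0$, and $(\tau_0+\tau_1c)^{-1/\tau_1}$ otherwise. For positive $c$ and $c'$, the equation $u'(c)=\beta Ru'(c')$ is therefore equivalent to

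$$
c=c'-\tau_0\log(\beta R)\quad(\tau_1=0),\qquad \tau_0+\tau_1c=(\beta R)^{-\tau_1}(\tau_0+\tau_1c')\quad(\tau_1\neq0).
$$

Substituting $c'=b_0+b_1(Ra+y)$ turns (2) into $c=g(a):=g_0+g_1a$, with explicit coefficients and $g_1\ge0$. Since $x=a+c$, the child is the affine rule

$$
p(x)=\frac{g_0+g_1x}{1+g_1}\quad\text{on the open interval}\quad\{a+g(a):a\in S,\ g(a)>0\}. \tag{3}
$$

Thus there are finitely many candidates. All are feasible, have nonnegative slopes, and have closed-form coefficients and endpoints.

The bands are disjoint. Indeed, a saving level is interior to at most one branch, its image is interior to at most one parent, and a corner level is interior to no branch. We order the candidates by their bands, from left to right. An earlier candidate then consumes strictly more than a later one wherever both are defined. The *value* of a candidate is

$$
v_p(x):=u(p(x))+W(x-p(x)).
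$$

PTD starts from the terminal collection and applies the following step for $t=T-1,\dots,1$. It evaluates $v_{t+1}$ by following the stored policies forward to date $T$.

**Algorithm 1** (one step of PTD; Algorithms 2 and 3 of LI).

1. Form the candidates and sort them by band.
2. Cut $(0,\infty)$ into *cells* at the endpoints of their domains.
3. On each cell, start with an empty list and insert, in order, the candidates defined there. To insert $q$, repeat the following while the list is nonempty. Let its last piece be $p$ on $[L,U]$, and put $\Delta=v_p-v_q$.
   - (a) If $\Delta(U)\ge0$, stop.
   - (b) Otherwise, if $\Delta(L)\le0$, delete the piece.
   - (c) Otherwise, find a root $\xi\in(L,U)$ of $\Delta$ by Brent's method, shorten the piece to $[L,\xi]$, and stop.

   Then append $q$ on the uncovered part of the cell, if that part has positive length.
4. Join the lists and merge neighboring pieces with equal coefficients.

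We use LI's computational conventions. Arithmetic is exact. The tolerance refers to each root-finding problem separately, and roots are treated as exact in subsequent operations. Where $\Delta$ cannot be evaluated at an endpoint, because consumption is zero or wealth is infinite, its limit from inside is used and counts as one evaluation.

### 3.2 Exactness of PTD

Let $t<T$, let $c$ be optimal at $x$, and let $d$ be optimal at $x+h$. If $c+h>0$ and $d-h>0$, the saving chosen at either wealth level is feasible at the other, with the same continuation value. Hence

$$
u(c+h)-u(c)\ \le\ v_t(x+h)-v_t(x)\ \le\ u(d)-u(d-h). \tag{4}
$$

No property of $W_t$ enters (4), which is why the next lemma needs no induction.

**Lemma 1.** *Under Assumption 1, let $c(\cdot)$ be any selection of optimal choices at a date $t<T$, or $c_T^*$ if $t=T$. Then $v_t$ is continuous, and at every $x>0$,*

$$
v_t(x+h)\ge v_t(x)+u'(c(x))\,h+o(h)\qquad(h\to0), \tag{5}
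$$

*with equality if $c(\cdot)$ is continuous at $x$.*

The inequality in (5) shows that the Euler equation is necessary, and the equality shows that candidate values cross at most once. These two facts give the main result.

**Theorem 1** (exactness of PTD; Theorem 4 of LI). *Under Assumption 1, for each $t\in\{1,\dots,T\}$ the save-more policy $c_t^*$ is piecewise affine with finitely many segments, and it has exactly one policy collection. Under the conventions of Section 3.1, PTD computes these collections in finitely many operations. It obtains their coefficients in closed form and every breakpoint, whether a kink or a jump, to any prescribed positive root-finding tolerance.*

Table 1 compares the proof in Appendix A with the original.

**Table 1: Ingredients of the two proofs**

| In LI | In this paper |
|---|---|
| Envelope property (Lemma 3), proved jointly with Theorems 2 and 4 and Lemma 4 | Lemma 1, read directly from (4) |
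| Berge's maximum theorem | Not needed |
| Monotone saving and no switching back (Theorem 3, Corollary 3.1) | Not needed for exactness |
| Approximation argument at a parent's breakpoint (Theorem 2), and ties tracked through every insertion | One limit at the end |
| Affine children, bands, single crossing (Theorem 1, Lemmas 2 and 4) | Kept; derived in Section 3.1 and Step 2 of the proof |

### 3.3 Number of segments and the unbounded cell

Let $B_t$ be the number of rising branches of $f_t$, and let $K_t$ be the number of corners that are optimal at some wealth level. By pairing every parent with every branch, LI obtain $|\mathbf c_t|\le B_t|\mathbf c_{t+1}|+K_t$, which allows geometric growth. Because $f_t$ is monotone, few of these pairs have nonempty bands.

**Proposition 1** (linear growth). *Under Assumption 1, for every $t<T$,*

$$
|\mathbf c_t|\le|\mathbf c_{t+1}|+B_t+K_t-1.
$$

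*Kinks at which the slope of $f_t$ increases do not contribute to $K_t$.*

If $B_t\le B$ and $K_t\le K$ at all dates, then $|\mathbf c_1|\le|\mathbf c_T|+(T-1)(B+K-1)$. In the three-date example of LI's Appendix B, the terminal policy has one segment, $f_2$ has slopes $(0.5,2)$, and $f_1$ has slopes $(0.5,2,1.5)$. The proposition gives $|\mathbf c_2|\le3$ and $|\mathbf c_1|\le7$, which are exactly the counts in their Table 8.

On the unbounded cell, test (a) requires the sign of $\Delta(\infty)$. LI's implementation searches for a sign change up to a large finite wealth level. The sign can in fact be read from the transition.

**Proposition 2** (sign at infinity). *Under Assumption 1, let $p$ precede $q$ among the candidates defined on the unbounded cell. If they are corners at levels $a$ and $b$ with $f(a)=f(b)$, then $\Delta(\infty)=0$. In every other case $\Delta(\infty)<0$.*

## 4 Conclusion

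Under Assumption 1, the exactness of PTD follows from the affine form of the Euler equation and the option of keeping saving fixed. The first produces the candidates. The second supplies the regularity needed to compare them and settles the tie rule. A count of saving bands also shows that each date adds at most $B_t+K_t-1$ segments.

Like the original theorem, these results concern deterministic models in exact arithmetic. They do not bound the accumulation of root-finding errors over time, or the error of the stochastic solvers built on PTD.

## Appendix A Mathematical Proofs

**Proof of Lemma 1.** At date $T$, condition (iv) gives continuity and $v_T'(x-)\le v_T'(x+)=u'(c_T^*(x))$, with equality where $c_T^*$ is continuous. This is the claim.

For $t<T$, put $c=c(x)$ and $d=c(x+h)$. For small $|h|$, condition (iii) keeps $d$ in a compact subset of $(0,\infty)$. So (4) applies and both of its bounds tend to zero, which proves continuity. The lower bound is $u'(c)h+o(h)$. By the mean value theorem, so is the upper bound if $d\to c$. $\square$

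**Proof of Theorem 1.** There is at most one collection, because its breakpoints must be the points near which $c_t^*$ is not affine. We show by backward induction that $\mathbf c_t$ exists, has nonnegative slopes, and is the output of PTD. At date $T$ this is condition (iv), after merging equal neighbors.

Assume the claim at $t+1$. By Lemma 1, $W$ is continuous, and at every $a$ interior to a branch,

$$
W(a+h)\ge W(a)+m(a)h+o(h), \tag{6}
$$

with equality if $f(a)$ is not a breakpoint of $\mathbf c_{t+1}$.

*Step 1: outside a finite set of wealth levels, every optimal choice lies on a candidate.* Let $c$ be optimal at $x$. If $a=x-c$ is zero or a kink, the choice lies on a corner. Otherwise saving $a+h$ is feasible for small $h$ of either sign, and (6) gives

$$
0\ \ge\ u(c-h)-u(c)+W(a+h)-W(a)\ \ge\ \big(m(a)-u'(c)\big)h+o(h). \tag{7}
$$

Hence $u'(c)=m(a)$, and in particular the branch is rising. So $(x,c)$ lies on a child unless $f(a)$ is a breakpoint. Only finitely many $a$ on rising branches are mapped to breakpoints, and each determines $c$ by (2), and thus $x=a+c$.

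*Step 2: value differences are monotone.* Along a candidate $p$, the chain rule gives

$$
v_p'=u'(p)\,p'+u'(p)\,(1-p')=u'(p). \tag{8}
$$

The second term is the derivative of $W(x-p(x))$. For a corner it vanishes. For a child, $W'=m=u'(p)$ by (6) and (2). If $p$ precedes $q$, then $p>q$, so $v_p-v_q$ is strictly decreasing where both are defined.

*Step 3: the algorithm keeps the best candidate.* Fix a cell. The first candidate, $p(x)=x$, receives all of it. Suppose the list represents the maximum $M$ of the values inserted so far, and let $q$ come next. By Step 2,

$$
D:=M-v_q=\max_p\,(v_p-v_q)
$$

is continuous and strictly decreasing inside the cell. On each piece of the list, $D$ is the function $\Delta$ being tested. Tests (a)–(c) therefore scan from the right for the sign change of $D$ and assign to $q$ the interval on which $D<0$. The new list represents $\max\{M,v_q\}$. By Step 1, the final output is thus optimal at all but finitely many wealth levels.

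*Step 4: the output equals $c_t^*$ everywhere.* Fix any $x>0$, and let $p$ be the output rule immediately to the right of $x$. By Step 3, $p(x+h)$ is optimal at $x+h$ for all small $h>0$. Condition (iii) gives $p(x)>0$, so $p(x)$ is optimal at $x$ by continuity of $u$, $W$ and $v_t$.

Now let $c$ be any optimal choice at $x$. Take $d=p(x+h)$ in (4), divide by $h$, and let $h\downarrow0$. This gives $u'(c)\le u'(p(x))$, so $p(x)\le c$. Hence $p(x)=c_t^*(x)$, which completes the induction.

Finally, we count operations. Coefficients and cell endpoints are explicit by Section 3.1, and every other breakpoint is a root from test (c). There are finitely many dates, cells and candidates, and each pass through the tests either deletes a piece or ends an insertion. In case (c) we have $\Delta(L)>0>\Delta(U)$. If one of these is a limit, finitely many halvings toward $L$, or doublings toward $\infty$, give a finite bracket with a sign change. For a continuous function on such a bracket, Brent's method reaches any positive tolerance in finitely many steps (Brent, 1973, Chapter 4). $\square$

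**Proof of Proposition 1.** Let $c$ be optimal at $x$ and $d$ at $x+h$, with $h>0$. If $d>h$, the outer terms of (4) and strict concavity give $d-h\le c$. The same holds trivially if $d\le h$. So optimal saving is nondecreasing in wealth.

The wealth levels at which $x-c_t^*(x)$ lies in a given band therefore form an interval. By Step 1, $c_t^*$ equals the corresponding candidate on that interval, and these intervals cover all but finitely many points. Hence $|\mathbf c_t|$ is at most $K_t$ plus the number of children.

The bands of the children arise by cutting the interiors of the $B_t$ rising branches at the preimages of the $|\mathbf c_{t+1}|-1$ breakpoints. Since $f$ is nondecreasing, it is injective on the union of those interiors. Each breakpoint thus makes at most one cut, leaving at most $B_t+|\mathbf c_{t+1}|-1$ bands.

For the last claim, suppose an optimal choice $c$ saves at a kink $a>0$ with left and right slopes $R_-$ and $R_+$. Put $c'=c_{t+1}^*(f(a))$. The argument for (7), applied to each sign of $h$ separately, gives $\beta R_+u'(c')\le u'(c)\le\beta R_-u'(c')$. Thus $R_+\le R_-$. $\square$

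**Proof of Proposition 2.** The band of $p$ lies to the left of another band, so it is bounded. By (3), a child with a bounded band has a bounded domain. Hence $p$ is a corner, say at $a$.

Fix $x_0$ inside the cell and put $b=x_0-q(x_0)>a$. The slope of $q$ is at most one, so $q(x)\le x-b$ for $x\ge x_0$. Integrating (8) from $x_0$ gives $v_q(x)\ge u(x-b)+W(b)$, with equality if $q$ is a corner.

Condition (i) forces $\tau_1\ge0$, so the formulas for $u'$ in Section 3.1 show that $u'(\infty)=0$. Therefore $u(x-a)-u(x-b)\to0$, and

$$
\Delta(\infty)\le W(a)-W(b),
$$

again with equality if $q$ is a corner. The function $v_{t+1}$ is strictly increasing, by the lower bound in (4) or by (iv). So the right side is zero if $f(a)=f(b)$ and negative otherwise. If $q$ is a child, then $b$ is interior to a rising branch, and $f(a)<f(b)$. $\square$
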